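# How Far Ansatz-Agnostic Shadow Optimization Can Be Improved: A Tight Frobenius Norm Lower Bound Under LWE

Claude

*Autonomous unpublished manuscript*

## Abstract

Ansatz Independent Shadow Optimization (AISO) measures copies of an $n$-qubit state once, and then evaluates the cost of any variational circuit that crosses each wire $\mathcal O(\log n)$ times. Its number of copies grows as $\|O\|_F^2$, where $O$ is the output observable. These circuits have short descriptions, so $\mathrm{poly}(n,1/\epsilon)$ copies would give accuracy $\epsilon$ for every bounded $O$ if running time were ignored. We show that efficient protocols cannot profit from this. Let $O$ project some of the wires onto $|0\rangle$. Assuming that Learning With Errors (LWE) is hard for quantum circuits, every polynomial-time protocol that produces a classical record before seeing the circuit, and is correct on all pure inputs, needs $\Omega(\|O\|_F/\epsilon+1/\epsilon^2)$ copies. This holds for joint measurements and a single evaluation. A joint measurement attains the bound in polynomial time whenever the bound is polynomial in $n$. Assuming Learning Parity with Noise (LPN), we also rule out every such protocol for a single-qubit observable, even when the ansatz is known to be a tree of depth $\log_2 n$.

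## 1 Introduction

A Variational Quantum Algorithm (VQA) tunes a circuit $U$ to optimize the cost $\langle\psi|U^\dagger OU|\psi\rangle$. In the standard model, every evaluation consumes fresh copies of $\psi$. Classical shadows offer another route: measure some copies at the start, and carry out all later evaluations on the classical record.

Basheer, Feng, Ferrie and Li (2023b) made this route independent of the ansatz. Let $R_U$ be the largest number of gates of $U$ that touch or cross a single wire. Their protocol, AISO, handles all circuits with $R_U=\mathcal O(\log n)$, and uses $\mathcal O(\|O\|_F^2\log C/\epsilon^2)$ copies for $C$ evaluations. This excludes local observables, whose Frobenius norm is exponential. The authors name an ansatz-agnostic protocol for local observables as their next goal.

Known lower bounds on the number of copies leave room for such a protocol once joint measurements are allowed. Indeed, circuits with $R_U\le\log^2n$ have an $\epsilon$-net of size $\exp(n\,\mathrm{polylog}(n/\epsilon))$. Shadow tomography on this net (Aaronson 2018; Bădescu and O'Donnell 2021) records all their costs from $\mathrm{poly}(n,1/\epsilon)$ copies, for any $\|O\|\le1$. However, it takes exponential time. The question is whether an *efficient* protocol can escape the Frobenius norm.

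We answer this for the observables

$$O_{n,m}=\mathbb 1^{\otimes m}\otimes|0\rangle\langle0|^{\otimes(n-m)},\qquad 0\le m\le n-1,\qquad \|O_{n,m}\|_F=2^{m/2}.$$

They range from the state preparation cost at $m=0$ to a single-qubit cost at $m=n-1$. Our results concern protocols that are correct on every pure input, and are as follows.

1. *A lower bound at every Frobenius norm.* Under LWE, an efficient protocol for $O_{n,m}$ needs $\Omega(\|O_{n,m}\|_F/\epsilon+1/\epsilon^2)$ copies. In particular, none exists unless $m=\mathcal O(\log n)$.

2. *Hardness of training.* Under LWE, $\Omega(\|O_{n,m}\|_F)$ copies are needed even to train one parameter on a landscape with no barren plateau.

3. *Tightness.* An efficient joint measurement attains the first bound whenever it is polynomial in $n$. So, under LWE, the exponent of $\|O\|_F$ in AISO can be lowered from $2$ to $1$ and no further.

4. *No protocol for local observables.* Under LPN, no efficient protocol exists for a single-qubit observable and a Tree Tensor Network (TTN) ansatz, even if the layout is announced in advance.

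The first result is the main one. Sections 2 and 3 cover related works and background. Section 4 presents the lower bound and Section 5 its applications. Section 6 shows tightness, and Section 7 treats local observables. All proofs are in the Technical Appendix.

## 2 Related Works

Classical shadows are due to Huang, Kueng and Preskill (2020). They were applied to alternating layered circuits with local costs by Basheer et al. (2023a). AISO uses the shallow shadows of Bertoni et al. (2022). Cho, Oh and Kim (2026) give logarithmic-depth shadows with worst-case variance $\mathcal O(\|O\|_F^2)$ and efficient post-processing.

For pure states and *arbitrary* observables, Grier, Pashayan and Schaeffer (2022) achieve $\mathcal O(\|O\|_F/\epsilon+1/\epsilon^2)$ copies with a joint measurement. They prove this optimal up to a logarithm, which Svetlichnyy (2026) removes. These lower bounds are unconditional. By the net argument above, no unconditional bound for circuits with $R_U=\mathcal O(\log n)$ can exceed a fixed polynomial in $n$ and $1/\epsilon$. Ours recovers the full rate for these circuits, beyond every such polynomial. The exponential lower bound of Chen, Cotler, Huang and Li (2021) for Pauli observables requires limited quantum memory. Gyurik, Molteni and Dunjko (2023) give a learning task that separates measure-first protocols from fully quantum ones.

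The closest computational results rule out hyper-efficient shadow tomography (Çakan and Goyal 2024; Champion, Kitagawa, Nishimaki and Yamakawa 2024). The latter work needs only pseudorandom states, an assumption weaker than ours. Its observables are general decryption circuits, its states are mixed, and it gives no rate in terms of the Frobenius norm. We take from it the plan of changing one copy at a time, and Section 7 follows its construction closely.

Several other ingredients are borrowed. Our states are hidden matching states in the style of Gavinsky et al. (2007). Keys that agree on valid inputs come from hash proof systems (Cramer and Shoup 2002; Hazay et al. 2013). Lemma 2 adapts the encodings of Gentry, Gorbunov and Halevi (2015), the security proof of Canetti and Chen (2017), and the pseudorandom functions of Banerjee, Peikert and Rosen (2012) and Boneh et al. (2013). It can be viewed as a shift-hiding function (Peikert and Shiehian 2018). To our knowledge, their use to obtain the exact copy rate, with circuits satisfying $R_U=\mathcal O(\log n)$, is new.

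## 3 Background

Logarithms are in base two. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Circuits consist of one- and two-qubit gates.

### Ansatz-Agnostic Protocols

Fix observables $O=O(n)$ and an accuracy $\epsilon=\epsilon(n)\in(0,1/4]$. A *protocol with $T\ge1$ copies* has two parts.

* The *recorder* is a quantum circuit that acts on $\psi^{\otimes T}$ and ancillas, and outputs a classical string $z$.
* For each constant $c$, the *evaluator* is a circuit, possibly quantum, that receives $z$ and a description of $U$ with $R_U\le c\log n$. It outputs a number.

For every pure $\psi$ and every such $U$, the number must be within $\epsilon$ of $\langle\psi|U^\dagger OU|\psi\rangle$ with probability at least $2/3$. The protocol is *efficient* if both parts have size $\mathrm{poly}(n)$. The evaluator's polynomial may depend on $c$. The recorder does not, since it is ansatz-agnostic.

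The original analysis of AISO fixes $U$ and draws $\psi$ from a $1$-design. In that setting the mean cost is $\mathrm{tr}(O)/2^n$, so answering $0$ already succeeds for projectors of small rank. A successful training run ends at a circuit correlated with $\psi$. This is why we require correctness for every pair $(\psi,U)$.

### Hardness Assumptions

Two distributions are *indistinguishable*, written $\approx$, if every nonuniform polynomial-size quantum circuit has negligible advantage in telling them apart. In both assumptions, $B$ is a uniform $k\times M$ matrix with $M\le\mathrm{poly}(k)$, and $u$ is a uniform row vector.

**LWE** (Regev 2005). For every prime $q\le\mathrm{poly}(k)$, we have $(B,uB+e)\approx(B,\text{uniform})$ over $\mathbb Z_q$, where the entries of $e$ are independent discrete Gaussians of parameter $k$.

**LPN.** The same holds over $\mathbb Z_2$, where the entries of $e$ are independent bits equal to $1$ with probability $1/\log^3k$.

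We use two published results.

**Theorem 1** (Gentry, Peikert and Vaikuntanathan 2008; Micciancio and Peikert 2012). *There is a constant $c_0$ for which the following holds, up to errors negligible in $k$. Let $q\le\mathrm{poly}(k)$ be prime, $\mu(k)=c_0k\lceil\log q\rceil$, and $\mu(k)\le s\le\mathrm{poly}(k)$. One can efficiently sample a uniform $A\in\mathbb Z_q^{k\times\mu(k)}$ together with a trapdoor. Given the trapdoor and a matrix $Y$ with $k$ rows and $\mathrm{poly}(k)$ columns, one can efficiently sample an integer matrix $D$ with $AD=Y$ and entries at most $s^2$ in absolute value. If $Y$ is uniform and independent of $A$, then $D$ is independent of $A$ and has independent discrete Gaussian entries of parameter $s$.*

**Theorem 2** (Tang, Wright and Zhandry 2025; Pelecanos et al. 2025). *A circuit of size $\mathrm{poly}(n,T,\log(1/\delta))$ maps $T$ copies of any $n$-qubit state, within trace distance $\delta$, to $T$ copies of one uniformly random purification of it on $2n$ qubits.*

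## 4 Limits of Ansatz Independent Shadow Optimization

### Method

The hard state lives on a flag qubit and an index register of dimension $N$:

$$\Psi_t=\frac1{\sqrt N}\sum_x\omega^{h(x)}e_x,\qquad e_x=\frac{e^{it}\omega^{g(x)}|0,x\rangle+e^{-it}|1,\sigma(x)\rangle}{\sqrt2},\qquad \omega=e^{2\pi i/q}.\tag{1}$$

The table $h$ is uniformly random. A short key specifies the function $g$ and the permutation $\sigma$. A circuit that contains the key undoes both and interferes the two branches, which gives the cost $\cos^2t$. The protocol must therefore estimate $t$.

An unbounded recorder could learn the key, because it is short. For an efficient recorder, we use LWE to pass to an experiment in which the state is almost independent of $\sigma$. The change is invisible *even to the evaluator, who receives the key*.

This alone is not enough, since in the new experiment an unbounded recorder can learn $t$. We therefore differentiate with respect to $t$. Up to a small error, the derivative is $T$ times the effect of changing a single copy. This copy can be taken to lie on a random one of the vectors $e_x$, and we make the switch only after isolating it. A measurement chosen without knowing $\sigma$ then detects the change with advantage only $\mathcal O(1/\sqrt N)$.

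### Sample Complexity

**Theorem 3.** *Assume LWE. Let $0\le m(n)\le n-1$ and $0<\epsilon(n)\le1/4$. Every efficient protocol for $O=O_{n,m}$ satisfies, for all large $n$,*

$$T\ge\frac1{300}\left(\frac{\|O\|_F}{\epsilon}+\frac1{\epsilon^2}\right).$$

The hard inputs are supported on $\mathcal O(\log n)$ wires and can be prepared efficiently. The hard circuits meet the AISO requirement $R_U=\mathcal O(\log n)$, with a constant that depends on the degree of the polynomial bounding $T$. They are long staircases. Section 7 gives a logarithmic-depth example for a local observable.

## 5 Applications

### Variational Quantum Autoencoders

The observable $O_{n,m}$ is the cost of an autoencoder with $m$ latent qubits (Romero, Olson and Aspuru-Guzik 2017). Theorem 3, together with Theorem 4 below, determines when this cost can be evaluated from an ansatz-agnostic record.

**Corollary 1.** *Assume LWE and $1/\epsilon\le\mathrm{poly}(n)$. An efficient protocol for $O_{n,m}$ exists if and only if $m=\mathcal O(\log n)$. In that case the optimal number of copies is $\Theta(2^{m/2}/\epsilon+1/\epsilon^2)$.*

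### Training a Single Parameter

The obstruction persists if we ask only for good parameters.

**Corollary 2.** *Assume LWE. Suppose an efficient recorder and evaluator do the following for every pure input and every one-parameter ansatz $U(\theta)$ with $R_U=\mathcal O(\log n)$ whose maximum cost under $O_{n,m}$ is $1$. With probability at least $2/3$, they output a parameter of cost greater than $1/2$. Then $T\ge\|O_{n,m}\|_F/50$ for all large $n$.*

The landscapes in the proof are $\cos^2\theta$ and $\sin^2\theta$. A standard VQA distinguishes them with one copy.

## 6 Matching Bounds Using Joint Measurements

The next result certifies that Theorem 3 is tight among efficient protocols.

**Theorem 4.** *Let $O$ have rank $r$ and $\|O\|\le1$, and let $\epsilon,\delta\in(0,1)$. There is a recorder of size $\mathrm{poly}(n,r,1/\epsilon,\log(C/\delta))$ that uses*

$$T=\mathcal O\big((\|O\|_F/\epsilon+1/\epsilon^2)\log(2C/\delta)\big)$$

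*copies and has the following property. For every pure input and any $C$ circuits chosen independently of the record, all $C$ costs are estimated within $\epsilon$ with probability at least $1-\delta$. If $O$ is a matrix product operator of polynomial bond dimension and $R_U=\mathcal O(\log n)$, each estimate is computed classically in time polynomial in the same parameters.*

The rate, and in essence the final measurement, are those of Grier et al. We precede that measurement with a compression that makes its outcome a matrix product state. Classical tensor-train projections of this kind appear in Rakhshan and Rabusseau (2020), and a different dimension reduction for many copies appears in Lowe and Tan (2026). Unlike that of AISO, this recorder is not shallow.

## 7 Dealing With Local Observables

Theorem 3 already excludes the single-qubit observable $O_{n,n-1}$. One might hope to do better for a familiar shallow ansatz whose layout is known. A TTN on $n=2^d$ wires is a complete binary tree of two-qubit gates. Each gate passes one wire to its parent, and the root wire is measured.

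**Theorem 5.** *Assume LPN. There is no efficient protocol for the Pauli $Z$ observable on the root wire with $\epsilon=1/4$, even if it only has to be correct for TTN circuits with this fixed layout.*

## 8 Conclusion and Future Direction

Under LWE, the polynomial Frobenius norm required by AISO is necessary throughout the family $O_{n,m}$, and the best possible dependence on that norm for pure inputs is linear. Under LPN, an efficient ansatz-agnostic protocol for local observables that is correct on all pure inputs does not exist.

We have not determined the optimal dependence on $C$, or the optimal exponent for mixed inputs. It is also open whether one-way functions suffice for Theorem 3.

## Technical Appendix

### A. Proof of Theorem 3 and Corollary 2

Choose a constant $K$ with $T\le n^K$, and set

$$m'=\min\{m,\lceil(2K+1)\log n\rceil\},\qquad N=2^{m'}.$$

Throughout, $n$ is large and hidden constants may depend on $K$. Lemmas 1–4 assume $T<N$. The other case is handled at the end.

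**Parameters.** Write $X=\{0,1\}^{m'}=X_1\times\dots\times X_\ell$. Each digit has $w=\lfloor(\log n)/10\rfloor$ bits, except that the last may be shorter. Thus $\ell\le\ell_0$ for a constant $\ell_0$. Let

$$k=\lceil n^{1/(10\ell_0)}\rceil,\qquad \eta=\frac1{nN^3},\qquad \Lambda=\frac{nN}{\eta},$$

and let $q$ be a prime in $[2\Lambda/\eta,4\Lambda/\eta]$. Both $n$ and $q$ are polynomial in $k$, and $q>T$. In the notation of Theorem 1, put $\nu=\mu(k)$ and $\mu=\mu(2\nu)$. Then

$$\mu^\ell\le n^{1/10}\,\mathrm{polylog}(n),\qquad \ell\mu^{3\ell}\le n.\tag{2}$$

*Gaussian* matrices have independent entries of parameter $\mu$, and *noise* matrices have independent entries of parameter $k$. Except with negligible probability, all these entries, and those of trapdoor samples with $s=\mu$, are at most $\mu^2$ in absolute value.

**Keys.** A key $\kappa=(u,D,\sigma)$ consists of:

* a row vector $u\in\mathbb Z_q^\mu$;
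* $\mu\times\mu$ matrices $D_{i,a}$, stored modulo $q$, for $i\le\ell$ and $a\in X_i$;
* a permutation $\sigma=\sigma_1\times\dots\times\sigma_\ell$ that acts separately on the digits.

Let $d_x$ be the first column of $D_{1,x_1}\cdots D_{\ell,x_\ell}$, and let $g(x)=ud_x$. In the *real experiment*, $u$, $\sigma$ and $h:X\to\mathbb Z_q$ are uniform, the $D_{i,a}$ are Gaussian, and all are independent. The input is the state (1), with the index on wires $1,\dots,m'$, the flag on the next wire, and all other wires in $|0\rangle$.

**Lemma 1.** *From $\kappa$ one can efficiently compute a circuit $U_\kappa$ with $R_{U_\kappa}=\mathcal O(\log n)$ whose cost on $\Psi_t$ is $\cos^2t$, for all $h$ and $t$.*

*Proof.* Apply $|0,x\rangle\mapsto\omega^{-g(x)}|0,x\rangle$ and $|1,y\rangle\mapsto|1,\sigma^{-1}(y)\rangle$, followed by a Hadamard gate on the flag. This sends $e_x$ to $(\cos t|0\rangle+i\sin t|1\rangle)|x\rangle$. Finally, swap the flag onto wire $n$. Since $m'\le m<n$, the cost is $\cos^2t$.

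Expanding the matrix product writes $g(x)$ as a sum of $\mu^\ell$ terms. Each term is an entry of $u$ times $\ell$ matrix entries, and each matrix entry depends on one digit of $x$. For each term, look up these entries, multiply them modulo $q$, apply the phase controlled on the flag, and uncompute. The permutations also reduce to table look-ups. By (2), this takes $G\le\mu^\ell2^w\,\mathrm{polylog}(n)\le\sqrt n$ gates on $b=\mathcal O(\log n)$ wires, and restores all work wires to $|0\rangle$.

To control $R_U$, take $G+1$ consecutive groups of $b$ wires. Apply gate $j$ inside group $j$, and then swap groups $j$ and $j+1$. At the end, swap the last group with the first and move the flag to wire $n$. Each wire is touched or crossed at most $3b+2$ times. ∎

Rounding the gate angles to $n$ bits has an exponentially small effect, which we ignore.

**Lemma 2.** *Assume LWE. There is a joint distribution of $(\kappa,h)$ and functions $F_0,F_1:X\to\mathbb Z_q$, called the programmed experiment, with the following properties.*

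1. *The permutation $\sigma$ is uniform and independent of $(F_0,F_1)$.*
2. *Except with probability $\eta$, for every $x$, both $g(x)+h(x)-F_0(x)$ and $h(x)-F_1(\sigma(x))$ are congruent to integers of absolute value at most $\eta q$.*
3. *Every polynomial-size circuit family distinguishes its pair $(\kappa,h)$ from the real pair with advantage at most $\eta$, for large $n$.*

*Proof.* We first recall the short-matrix form of LWE (Boneh et al. 2013). If $G$ is Gaussian with $\nu$ or $\mu$ rows and polynomially many columns, $v$ is uniform and $e$ is noise, then

$$(G,vG+e)\approx(G,\text{uniform}).\tag{3}$$

To see this, take an LWE instance $(B,y)$ with a secret of dimension $k$ or $2\nu$, respectively. The larger instance is obtained by padding the secret. Sample $A$ with a trapdoor, solve $AG=B$, and output $(G,y+v'G)$ for a uniform $v'$. Theorem 1 gives (3). A hybrid argument extends (3) to polynomially many independent vectors $v$.

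*Construction.* For $b\in\{0,1\}$, $i\le\ell$ and $a\in X_i$, draw Gaussian $\nu\times\nu$ matrices $S^b_{i,a}$. Draw $A_0,\dots,A_{\ell-1}\in\mathbb Z_q^{2\nu\times\mu}$ with trapdoors, and draw $A_\ell$ uniformly. Write $A_i^0$ and $A_i^1$ for the upper and lower halves of $A_i$. Define

$$F_b(x)=\big(S^b_{1,x_1}\cdots S^b_{\ell,x_\ell}A_\ell^b\big)_{1,1}.$$

Now draw $\sigma$ independently, which gives property 1. Put $\hat S_{i,a}=\mathrm{diag}(S^0_{i,a},S^1_{i,\sigma_i(a)})$. Draw noise matrices $E_{i,a}$, and use the trapdoors to sample $D_{i,a}$ with

$$A_{i-1}D_{i,a}=\hat S_{i,a}A_i+E_{i,a}.\tag{4}$$

Let $u_0$ and $u_1$ be rows $1$ and $\nu+1$ of $A_0$. Set

$$u=u_0-u_1,\qquad h(x)=u_1d_x+\xi_x,$$

where the $\xi_x$ are independent uniform integers in $[-\Lambda,\Lambda]$.

*Property 2.* Suppressing the digits, (4) gives

$$A_0D_1\cdots D_\ell=\hat S_1\cdots\hat S_\ell A_\ell+\sum_{i=1}^\ell\hat S_1\cdots\hat S_{i-1}E_iD_{i+1}\cdots D_\ell .$$

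Except with negligible probability, the entries of the sum are at most $\ell\mu^{3\ell}\le n$. Hence $u_0d_x$ is within $n$ of $F_0(x)$, and $u_1d_x$ is within $n$ of $F_1(\sigma(x))$. The claim follows from $g(x)+h(x)=u_0d_x+\xi_x$ and $n+\Lambda\le\eta q$.

*Property 3.* Process the levels in the order $i=\ell,\ell-1,\dots,1$. When level $i$ is reached, $A_i$ is uniform, has no trapdoor in use, and affects $(\kappa,h)$ only through the right sides of (4) at that level. Apply (3), transposed, with the columns of $A_i^0$ and $A_i^1$ as secrets. This replaces all those right sides by independent uniform matrices. By Theorem 1, we may then replace the $D_{i,a}$ by Gaussian matrices independent of $A_{i-1}$, so that the next level can be processed.

At the end, $A_0$, $D$ and $\sigma$ are independent. So $\kappa$ has its real distribution, and $u_1$ is uniform and independent of $\kappa$.

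It remains to make $h$ uniform. For prefixes of $x$, define

$$v_\emptyset=u_1,\qquad v_{x_1\dots x_i}=v_{x_1\dots x_{i-1}}D_{i,x_i}+e_{x_1\dots x_i},$$

with independent noise vectors. As above, the first entry of $v_x$ is within $n$ of $u_1d_x$, except with negligible probability. Using it in place of $u_1d_x$ in the definition of $h$ therefore costs statistical distance at most $Nn/(2\Lambda+1)\le\eta/2$, plus a negligible term. For $i=1,\dots,\ell$ in turn, (3) now replaces the vectors at level $i$ by independent uniform vectors. This makes $h$ uniform and independent of $\kappa$. ∎

The next lemma isolates one copy. Let $\dot e_x=de_x/dt$. The $2N$ vectors $e_x,\dot e_x$ are orthonormal. Define

$$H=\sum_x\big(|\dot e_x\rangle\langle e_x|+|e_x\rangle\langle\dot e_x|\big),\qquad Lv=\frac1{\sqrt T}\sum_{j=1}^T\Psi_t^{\otimes(j-1)}\otimes v\otimes\Psi_t^{\otimes(T-j)}.$$

Direct expansion gives

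$$L^\dagger L=\mathbb 1+(T-1)|\Psi_t\rangle\langle\Psi_t|.\tag{5}$$

**Lemma 3.** *Fix $\kappa$, let $h$ be uniform, and let $\tau_t=\mathbb E_h(|\Psi_t\rangle\langle\Psi_t|)^{\otimes T}$. Then*

$$\Big\|\frac{d\tau_t}{dt}-\frac TN\,\mathbb E_h\,LHL^\dagger\Big\|_1\le\frac{3T}{\sqrt N}.$$

*Proof.* For an occupation vector $o\in\mathbb N^X$ of total $T$, let $|o\rangle$ be the normalized symmetric state with $o_x$ copies in $e_x$. If $o_x\ge1$, let $|o;x\rangle$ be the normalized symmetric state in which one of these copies is in $\dot e_x$ instead. All these states are orthonormal, and

$$\frac d{dt}|o\rangle=\sum_x\sqrt{o_x}\,|o;x\rangle.$$

Let $p_T$ be the multinomial distribution of $T$ uniform draws from $X$. Then $\Psi_t^{\otimes T}=\sum_o\sqrt{p_T(o)}\,\omega^{h\cdot o}|o\rangle$. Since $q>T$, averaging over $h$ removes all cross terms. Hence

$$\frac{d\tau_t}{dt}=\sum_{o,x}p_T(o)\sqrt{o_x}\,\big(|o;x\rangle\langle o|+\text{h.c.}\big).$$

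The vector $Lv$ is the bosonic creation operator of $v$ applied to $\Psi_t^{\otimes(T-1)}$. The same averaging gives

$$\mathbb E_h\,LHL^\dagger=\sum_{o,x}p_{T-1}(o-1_x)\sqrt{o_x}\,\big(|o;x\rangle\langle o|+\text{h.c.}\big),$$

where both sums run over $o_x\ge1$. We have $(T/N)\,p_{T-1}(o-1_x)=o_x\,p_T(o)$. By the triangle inequality over $o$, orthonormality over $x$, and Jensen's inequality, the norm in the statement is at most

$$2\,\mathbb E_{o}\Big(\sum_xo_x(o_x-1)^2\Big)^{1/2}\le2\Big(\frac{T^3}{N^2}+\frac{T^2}N\Big)^{1/2}\le\frac{3T}{\sqrt N}.$$

Here we used $o_x(o_x-1)^2=o_x(o_x-1)(o_x-2)+o_x(o_x-1)$, the factorial moments of the binomial distribution, and $T<N$. ∎

An *efficient test* is an efficient recorder followed by a polynomial-size circuit that receives $(z,\kappa)$ and accepts or rejects.

**Lemma 4.** *Assume LWE. Let $P(t)$ be the probability that an efficient test accepts $\Psi_t^{\otimes T}$ in the real experiment. For large $n$ and all $t$, we have $|P'(t)|\le10T/\sqrt N$.*

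*Proof.* Let $\{M_z\}$ be the recorder's measurement, and let $p(z,\kappa)\in[0,1]$ be the acceptance probability of the second stage. Put

$$Q=\sum_zp(z,\kappa)\,\mathrm{tr}(M_zLHL^\dagger).$$

By Lemma 3, it suffices to show that $|\mathbb EQ|\le7\sqrt N$ in the real experiment. Fix a worst value of $t$ for each $n$. It can be hard-wired into a distinguisher with exponentially small error.

*Step 1: switching experiments.* Let $v_x^\pm=(e_x\pm\dot e_x)/\sqrt2$, so that

$$H=\sum_x\big(|v_x^+\rangle\langle v_x^+|-|v_x^-\rangle\langle v_x^-|\big).$$

By (5), $\|Lv_x^\pm\|^2=1+(T-1)/(2N)\le3/2$. Therefore

$$Q=N\Big(1+\frac{T-1}{2N}\Big)(a_+-a_-),$$

where $a_\pm$ is the probability that the test accepts the normalization of $Lv_x^\pm$, for a uniform $x$.

These states can be prepared efficiently from $(\kappa,h)$. First prepare a suitable superposition of $|0^T\rangle$ and the uniform superposition of strings of weight one. Then apply to each qubit an isometry onto $\mathrm{span}\{\Psi_t,v_x^\pm\}$, which lies in a space of polynomial dimension $2N$. By property 3 of Lemma 2, passing to the programmed experiment changes $\mathbb EQ$ by at most $3N\eta+o(1)=o(1)$.

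*Step 2: removing the noise.* Define a diagonal unitary by

$$\Delta|0,x\rangle=e^{it}\omega^{F_0(x)}|0,x\rangle,\qquad\Delta|1,y\rangle=e^{-it}\omega^{F_1(y)}|1,y\rangle.$$

Let $\phi$ be the uniform superposition over $X$, and let $P_\sigma|x\rangle=|\sigma(x)\rangle$. Set

$$\tilde\Psi=\Delta(|+\rangle\otimes\phi),\qquad\tilde H=\Delta\big(i|0\rangle\langle1|\otimes P_\sigma^\dagger-i|1\rangle\langle0|\otimes P_\sigma\big)\Delta^\dagger.$$

Define $\tilde L$ from $\tilde\Psi$, and define $\tilde Q$ from $\tilde L$ and $\tilde H$.

On the event in property 2, we have $\|\Psi_t-\tilde\Psi\|\le2\pi\eta$. It follows that $\|L-\tilde L\|=\mathcal O(T^{3/2}\eta)$, and also $\|H-\tilde H\|_1=\mathcal O(N\eta)$. In every case, $\|L\|^2=\|\tilde L\|^2=T$ and $\|H\|_1=\|\tilde H\|_1=2N$. Hence

$$\mathbb E|Q-\tilde Q|=\mathcal O(NT^2\eta)=o(1).$$

*Step 3: averaging over the permutation.* Since $0\le p\le1$,

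$$|\tilde Q|\le\sum_z\big|\mathrm{tr}(M_z\tilde L\tilde H\tilde L^\dagger)\big|.$$

The right side depends only on $F_0$, $F_1$ and $\sigma$. Condition on $F_0$ and $F_1$. Then $\Delta$ and $\tilde L$ are fixed, while $\sigma$ remains uniform.

Decompose $\mathbb C^X=\bigoplus_{J\subseteq[\ell]}V_J$. In $V_J$, digit $i$ is orthogonal to the uniform vector if $i\in J$, and proportional to it otherwise. Each $V_J$ is an irreducible representation of the product of the symmetric groups on the $X_i$, with dimension $d_J=\prod_{i\in J}(|X_i|-1)$. Accordingly $\tilde H=\sum_J\tilde H_J$, where $\tilde H_J$ is supported on $\Delta(\mathbb C^2\otimes V_J)$.

For $J=\emptyset$, we have $\tilde H_\emptyset=|\Psi'\rangle\langle\tilde\Psi|+\text{h.c.}$, where $\Psi'=i\Delta(|-\rangle\otimes\phi)$ is orthogonal to $\tilde\Psi$. By (5), this term contributes at most $2\sqrt T$.

For $J\neq\emptyset$, the subspace is orthogonal to $\tilde\Psi$, so $\tilde L$ is an isometry on it. The operators $\tilde L^\dagger M_z\tilde L$ thus compress to a measurement on this subspace that does not depend on $\sigma$. Refine it into rank-one elements, given by vectors $v=\Delta(|0\rangle v_0+|1\rangle v_1)$ with $\sum_v\|v\|^2=2d_J$. Schur orthogonality gives

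$$\mathbb E_\sigma|\langle v|\tilde H_J|v\rangle|\le2\big(\mathbb E_\sigma|\langle v_1|P_\sigma|v_0\rangle|^2\big)^{1/2}=\frac{2\|v_0\|\|v_1\|}{\sqrt{d_J}}\le\frac{\|v\|^2}{\sqrt{d_J}}.$$

So this term contributes at most $2\sqrt{d_J}$ in expectation. Finally,

$$\sum_J\sqrt{d_J}=\prod_i\big(1+\sqrt{|X_i|-1}\big)\le\sqrt2\,(1+2^{-w/2})^{\ell}\sqrt N\le2\sqrt N.$$

Thus $\mathbb E|\tilde Q|\le2\sqrt T+4\sqrt N\le6\sqrt N$. Adding the two $o(1)$ errors proves the claim. ∎

**Proof of Theorem 3.** Let $t_\pm=\pi/4\mp2\epsilon$. The values $\cos^2t_\pm=(1\pm\sin4\epsilon)/2$ lie on opposite sides of $1/2$, each at distance greater than $1.6\epsilon$. Comparing the protocol's answer with $1/2$ therefore distinguishes these two costs with advantage at least $1/3$.

First take $U=\mathbb 1$, with $\cos t_\pm|0\rangle+\sin t_\pm|1\rangle$ on wire $n$ and $|0\rangle$ elsewhere. The two inputs have overlap $\cos4\epsilon$, so their $T$-fold powers have trace distance at most $4\epsilon\sqrt T$. This gives

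$$T\ge\frac1{144\epsilon^2}.\tag{6}$$

Next we show that

$$T\ge\frac{\sqrt N}{120\epsilon}.\tag{7}$$

If $T\ge N$, this follows from $T\ge\sqrt{NT}$ and (6). Otherwise, run the evaluator on $U_\kappa$ and accept if its answer exceeds $1/2$. This is an efficient test, and Lemma 1 gives $P(t_+)-P(t_-)\ge1/3$. By Lemma 4, $1/3\le4\epsilon\cdot10T/\sqrt N$, which is (7).

If $m'<m$, then $\sqrt N\ge n^{K+1/2}$, and (7) contradicts $T\le n^K$. Hence $\sqrt N=\|O\|_F$. Averaging (6) and (7) completes the proof. ∎

**Proof of Corollary 2.** Let $U(\theta)$ apply $e^{-i\theta Z}$ to the flag and then apply $U_\kappa$. Its cost on $\Psi_t$ is $\cos^2(t-\theta)$. Accept if the returned parameter satisfies $\cos^2\theta>1/2$. Then $P(0)-P(\pi/2)\ge1/3$.

If $T<N$, Lemma 4 gives $T\ge\sqrt N/(15\pi)\ge\sqrt N/50$. The same bound is immediate if $T\ge N$. As before, it forces $m'=m$. ∎

### B. Proof of Theorem 4

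We describe one batch, which uses $t=\mathcal O(\|O\|_F/\epsilon+1/\epsilon^2)$ copies, with $t\ge2$, and estimates any fixed cost with probability at least $4/5$. Taking the median of $\mathcal O(\log(2C/\delta))$ independent batches then proves the theorem. Let $\chi$ be a power of two that is a sufficiently large polynomial in $n$, $t$, $r$ and $1/\epsilon$.

**Compressing the copies.** Give each copy a label register $\mathbb C^\chi$, initially $|0\rangle$. For $i=1,\dots,n$, do the following.

1. Apply the same uniformly random Clifford gate $G$ to the label and qubit $i$ of every copy.
2. Prepare a table of $\chi$ qubits in $|0\rangle$. For each copy, swap its qubit $i$ with the table cell addressed by its label.
3. Measure the table in the $X$ basis, obtaining $f\in\{0,1\}^\chi$. Discard qubit $i$ of every copy.

Define $K_f=\sum_{j,s}(-1)^{f(j)s}|j\rangle\langle j,s|$. In an *ideal step*, $f$ is uniform and every copy is mapped by $K_fG$ and normalized. A zero result is replaced by an arbitrary unit vector.

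We compare the real and ideal steps. Let $v=\sum_j|j\rangle v_j$ be the state of a copy after $G$, and let $\gamma=\sum_j\|v_j\|^4$. Write $\gamma$ as the average of $\langle v|Z^a|v\rangle^2$ over the $Z$-strings on the label. A random nonidentity Pauli operator in dimension $2\chi$ has mean squared expectation at most $1/\chi$, so $\mathbb E_G\gamma\le2/\chi$.

The $t$ labels are distinct except with probability $t^2\gamma/2$. On the subspace of distinct labels, the real state before the table is read agrees with

$$\Phi=2^{-\chi/2}\sum_f|f\rangle\otimes(K_fv)^{\otimes t}\otimes|0^t\rangle.$$

Moreover, $\|K_fv\|^2=1+\sum_j(-1)^{f(j)}b_j$ for some real numbers $|b_j|\le\|v_j\|^2$. Therefore

$$\|\Phi\|^2=\mathbb E_f\|K_fv\|^{2t}\le e^{t^2\gamma/2},\qquad\mathbb E_f\|K_fv\|^t\ge1,$$

where the second bound is Jensen's inequality.

Suppose $t^2\gamma\le1$. The first bound puts $\Phi$ within $\mathcal O(t\sqrt\gamma)$ of the real state. Normalizing each branch of $\Phi$ moves it by squared distance $\mathbb E_f(\|K_fv\|^t-1)^2\le e^{t^2\gamma/2}-1$. So the real and ideal steps differ by $\mathcal O(t\sqrt\gamma)$, which also holds trivially if $t^2\gamma>1$.

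The total error over all steps is $\mathcal O(nt/\sqrt\chi)\le1/20$. We may thus assume that we hold $t$ copies of $\psi'=S\psi/\|S\psi\|$, where $S:\mathbb C^{2^n}\to\mathbb C^\chi$ is the known product of the $n$ independent maps $K_fG$.

**Accuracy of the compression.** The operator $K_f^\dagger K_f-\mathbb 1$ is a traceless Hermitian unitary. Since the Clifford group is a $2$-design, one step changes an inner product $\langle a|b\rangle$ by a quantity with mean zero and second moment at most $\|a\|^2\|b\|^2/\chi$. In particular, it multiplies $\mathbb E\|a\|^4$ by at most $1+1/\chi$. Summing the martingale increments gives, for unit vectors $a$ and $b$,

$$\mathbb E|\langle Sa|Sb\rangle-\langle a|b\rangle|^2\le(1+1/\chi)^n-1\le2n/\chi.$$

Let $W=U^\dagger OU$, and let $\Pi$ project onto the span of $\psi$ and the range of $W$. Then

$$\mathbb E\|\Pi(S^\dagger S-\mathbb 1)\Pi\|_F^2\le2n(r+1)^2/\chi.$$

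Except with probability $1/20$, this norm is at most $\epsilon/20$. On that event, $A=SWS^\dagger$ satisfies

$$\|A\|\le2,\qquad\|A\|_F\le2\|O\|_F,\qquad|\langle\psi'|A|\psi'\rangle-\langle\psi|W|\psi\rangle|\le\epsilon/5.$$

**The final measurement.** Convert $\psi'^{\otimes t}$ to $\chi$ occupation-number registers. To do so, reverse $t$ applications of the efficient isometry

$$|o\rangle\mapsto\sum_j\sqrt{o_j/|o|}\,|j\rangle|o-1_j\rangle,\qquad |o|=\sum_jo_j.$$

Measure each register in the coherent-state basis. The outcome $\alpha\in\mathbb C^\chi$ has density $\pi^{-\chi}e^{-\|\alpha\|^2}|\langle\psi'|\alpha\rangle|^{2t}/t!$. Equivalently,

$$\alpha=\sqrt\Gamma\,e^{i\vartheta}\psi'+\alpha_\perp,$$

where $\Gamma\sim\mathrm{Gamma}(t+1)$, the phase $\vartheta$ is uniform, $\alpha_\perp$ is a standard complex Gaussian vector orthogonal to $\psi'$, and the three are independent.

Use the estimate $Y=(\alpha^\dagger A\alpha-\mathrm{tr}A)/t$. The three terms in the expansion of $\alpha^\dagger A\alpha$ are uncorrelated, which gives

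$$\mathbb EY=\langle\psi'|A|\psi'\rangle,\qquad\mathrm{Var}\,Y\le\frac{\|A\|_F^2+2(t+1)\|A\|^2}{t^2}.$$

By Chebyshev's inequality, $Y$ is within $\epsilon/2$ of its mean except with probability $1/20$.

Each register has only $t+1$ levels. Its outcome can be rounded to a polynomial-size grid, and the resulting measurement can be implemented by a polynomial-size circuit. This adds at most $\epsilon/10$ to the error and $1/20$ to the failure probability.

Finally, $S^\dagger\alpha$ and the vectors $S^\dagger|j\rangle$ are matrix product states of bond dimension $\chi$. Under the stated hypotheses, $W$ is a matrix product operator of bond dimension $2^{\mathcal O(R_U)}\mathrm{poly}(n)$. Contracting wire by wire computes $Y$ in polynomial time. ∎

### C. Proof of Theorem 5

We use the two-key technique of Naor and Yung (1990), in the form used by Hazay et al. (2013). Let $k=\lceil\sqrt n\rceil$ and $\lambda=\lceil\log^2k\rceil$. For $j\le2\lambda$, draw uniform secrets $s_{j,0},s_{j,1}\in\mathbb Z_2^k$ and a uniform selector bit $c_j$. A ciphertext of a bit $\beta$ under a secret $s$ is $(a,\,a\cdot s+e+\beta)$, with fresh uniform $a$ and fresh LPN noise $e$.

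**The states.** Let $V=(X+Y+Z)/\sqrt3$. For $\beta\in\{0,1\}^{2\lambda}$, define

$$V_\beta=\bigotimes_{i=1}^\lambda P_iVP_i^\dagger,\qquad P_i=X^{\beta_{2i-1}}Z^{\beta_{2i}}.$$

To prepare $\rho_b$, draw a fresh uniform $\beta$. For every $j$, store ciphertexts of $\beta_j$ under both $s_{j,0}$ and $s_{j,1}$ in the computational basis. Put $\lambda$ data qubits in the state $(\mathbb 1+(-1)^bV_\beta)/2^\lambda$.

**The circuit.** It decrypts each $\beta_j$ using only $s_{j,c_j}$, undoes the operators $P_i$, rotates $V$ to $Z$ on each data qubit, and outputs the parity of the data qubits.

This fits the TTN layout. A subtree can compute the parity of any nonempty set of its leaves using CNOT, SWAP and identity gates, and decryption is such a parity. Give each data qubit four sibling subtrees, which hold the qubit, its first ciphertext pair, its second ciphertext pair, and idle wires. Their first level of gates applies the controlled $X$ and forwards the second decrypted bit. The next gate applies the controlled $Z$ and the rotation. Higher levels compute the parity.

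The construction occupies $\mathcal O(k\lambda)$ leaves, so it fits in half of the tree. All decryptions are correct except with probability $2\lambda/\log^3k=o(1)$. The cost on $\rho_b$ is therefore $(-1)^b(1-o(1))$.

The circuit ignores the other half of the tree, which can hold a purification. By Theorem 2, an efficient protocol for pure inputs would then distinguish $\rho_0^{\otimes T}$ from $\rho_1^{\otimes T}$ with advantage $1/3-o(1)$, with the circuit revealed after recording.

**The hybrid argument.** Change the copies from $\rho_0$ to $\rho_1$ one at a time, and consider the copy being changed. In that copy, replace the plaintext under $s_{j,1-c_j}$ by $1-\beta_j$, for every $j$. The circuit does not contain these secrets. By LPN, all ciphertexts under them are pseudorandom whatever their plaintexts, so the replacement has a negligible effect.

This copy now encrypts $\beta'_j=\beta_j\oplus c_j$ under $s_{j,0}$, and $1-\beta'_j$ under $s_{j,1}$. The string $\beta'$ is uniform and independent of $c$. Condition on all secrets, on $\beta'$, on all ciphertexts, and on the preparation of the other copies. The selectors remain uniform, and hence so does $\beta=\beta'\oplus c$.

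The recorder now acts on the remaining data qubits as a measurement $\{M_z\}$ that is independent of $\beta$. Refining it into rank-one elements, its advantage is at most the following, even if $\beta$ is later revealed:

$$2^{-\lambda}\,\mathbb E_\beta\sum_z|\mathrm{tr}(M_zV_\beta)|\le\max_{\|v\|=1}\big(\mathbb E_\beta\langle v|V_\beta|v\rangle^2\big)^{1/2}.$$

Averaging over the Pauli operators $P_i$ removes the cross terms, so

$$\mathbb E_\beta\langle v|V_\beta|v\rangle^2=3^{-\lambda}\sum_{P\in\{X,Y,Z\}^{\otimes\lambda}}\langle v|P|v\rangle^2\le(2/3)^\lambda.$$

Each of the $T\le\mathrm{poly}(n)$ changes thus has a negligible effect. This contradicts the advantage $1/3-o(1)$. ∎
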